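# A Complete Invariant and a Universal Base for Anisotropic Fat-Tailed Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Anisotropic tail-adaptive flows give the base distribution $d$ tail parameters and leave the rest of the work to a bi-Lipschitz flow. We ask when matching tails is enough. Consider $s$-concave densities on $\mathbb R^d$ whose projections are power laws, each with equal left and right exponents. We prove that one such density is an **exact** bi-Lipschitz pushforward of another **if and only if** their tail parameter functions agree up to an orthogonal map. Hence an explicit $d$-parameter base represents all of them, and near-maximizers of the ELBO with bounded Lipschitz constant recover all $d$ parameters. For $d\ge2$, a base with independent coordinates represents none of them. These results follow from a more general classification, in which level sets may rotate and grow irregularly. There the complete invariant is the list of the $d$ widths of the level sets.

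## 1. Introduction

A normalizing flow models a target $\pi$ as the pushforward $f_*\mu$ of a tractable base $\mu$. In many architectures both $f$ and $f^{-1}$ are Lipschitz. The change of variables

$$\pi(f(x))\,|\det Df(x)|=\mu(x)$$

then ties the tails of the model to those of the base (Jaini et al., 2020).

Liang, Hodgkinson and Mahoney (2022) observed that multivariate tails can depend on direction. They introduced the *tail parameter function*, which records the tail exponent of each projection, and used it as an obstruction to the existence of $f$. To remove the obstruction they proposed anisotropic tail-adaptive flows (ATAF), whose base is a product of Student-t laws with $d$ separate exponents. They left other parameterizations of the base as an open problem. Their design also raises a converse question. Once the tail parameters are right, does the flow exist?

We answer this question for a nonparametric class of densities. We first classify *regular* fat-tailed densities up to exact bi-Lipschitz transport (Theorem 3.2), and show that product bases reach none of them (Proposition 3.4). Next we prove that power-law projections determine a unimodal density up to a bounded factor (Theorem 3.6). Together these results show that the tail parameter function is a complete invariant of balanced $s$-concave power laws, and that one explicit dependent base is universal for them (Theorem 3.7). The consequences for variational inference (VI) are in Corollary 3.8.

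### Related Work

**Fat tails in flow-based models.** Jaini et al. (2020), Liang et al. (2022) and Laszkiewicz et al. (2022) study tail properties that flows preserve. Hickling and Prangle (2024) add a non-Lipschitz layer, and Han et al. (2025) use mixtures with component-wise tail adaptation. These works concern tail classes and exponents rather than the existence of an exact transport. Iske and Schönlieb (2026) prove $L^1$ approximation by bi-Lipschitz flows, which does not control tails.

**Lipschitz transport.** The closest existence results extend the contraction theorem of Caffarelli (2000) to polynomial tails (Carlier et al., 2026; Ammari and Figalli, 2026). They give explicit bounds for the optimal map, which we do not. They also require Hessian bounds, and their hypotheses force the source to decay at one rate in all directions. We allow $d$ different rates, assume no Hessian bounds, and obtain a necessary and sufficient condition.

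Our proof borrows interpolation of densities from Moser (1965) and coordinatewise matching from Rosenblatt (1952) and Knothe (1957). Comparability of densities is not enough for a bi-Lipschitz transport, even for continuous densities on a square (Burago and Kleiner, 1998; McMullen, 1998).

**Tails from projections.** Cramér–Wold theorems for regular variation treat a single exponent, which in general must be non-integer (Basrak et al., 2002; Boman and Lindskog, 2009). That several exponents arrange themselves along a flag of subspaces is familiar from operator regular variation (Meerschaert and Scheffler, 2001). Theorem 3.6 derives operator scaling of the density, up to constants, from the projections.

## 2. Flow-based methods for fat-tailed targets

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants $c,C>0$ may depend on $d$ and on the densities, and may change from line to line. The volume of a set $K$ is $|K|$.

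### 2.1 Flow-based VI

**Definition 2.1 (Flows).** An *$L$-flow* is a bijection $f$ of $\mathbb R^d$ such that $f$ and $f^{-1}$ are $L$-Lipschitz. We write $p\sim q$ if $f_*p=q$ for some $L$-flow $f$ with $L<\infty$.

This is Assumption 3.1 of Liang et al. (2022). Flow-based VI maximizes the evidence lower bound (ELBO) over $f$ and the parameters of $\mu$. The gap between the log evidence and the ELBO is $\mathrm{KL}(f_*\mu\,\|\,\pi)$, so it can be closed exactly when $\mu\sim\pi$.

### 2.2 Fat-tailed targets

**Definition 2.2 (Balanced power laws).** The density $p$ of a random vector $X$ is a *balanced power law* if for each unit vector $v$ there is $\alpha_p(v)\in(0,\infty)$ with

$$\mathbb P(\langle v,X\rangle\ge r)=\Theta(r^{-\alpha_p(v)})\quad(r\to\infty),\qquad \alpha_p(-v)=\alpha_p(v).$$

No uniformity in $v$ is assumed. We call $\alpha_p$ the *tail parameter function*.

**Definition 2.3 (Shape constraints).** A density is *unimodal* if it is bounded and its superlevel sets are convex. It is *$s$-concave* if it equals $V^{-\beta}$ for some convex $V:\mathbb R^d\to(0,\infty)$ and some $\beta>0$.

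Every $s$-concave density is unimodal. Neither definition requires symmetry.

## 3. Classification of tails under bi-Lipschitz flows

All results in this section are proved in Appendix A.

### 3.1 The complete invariant

**Definition 3.1 (Regular densities).** A *nest* is a family $(K_t)_{t\ge0}$ of origin-symmetric convex bodies such that, for some $T,C>0$,

$$K_s\subset CK_t\quad(s\le t),\qquad 2K_t\subset K_{t+T}\subset CK_t .$$

The *level* of a point is $\tau(x)=\inf\{t:x\in K_t\}$. The *width* $a_j(t)$ is the radius of the largest centered $j$-dimensional ball in $K_t$, so $a_1\ge\dots\ge a_d$. A probability density $p$ is *regular*, with nest $(K_t)$, if

- **(R1)** $p(x)\asymp e^{-\tau(x)}/|K_{\tau(x)}|$;
- **(R2)** $p$ is locally Lipschitz, and $|\langle\nabla\log p(x),\xi\rangle|\lesssim1$ for almost every $x$ and all $\xi\in K_{\tau(x)}$.

Informally, $K_t$ is a level set holding all but about $e^{-t}$ of the mass. Its axes may rotate, exchange order, and grow at fluctuating rates. Regular densities may be skewed or multimodal.

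**Theorem 3.2 (Classification).** *Let $p,q$ be regular densities on $\mathbb R^d$ with widths $a_j^p,a_j^q$. Then*

$$p\sim q\quad\Longleftrightarrow\quad a_j^p(t)\asymp a_j^q(t)\ \text{ uniformly in }t\ge0,\ \text{ for }j=1,\dots,d.$$

Sufficiency is the main difficulty. A correction along a long axis must be spread far beyond the level set in the short directions, or it creates unbounded shear. It also cannot extend forever: the Knothe–Rosenblatt map can fail to be Lipschitz even for isotropic tails (Appendix B).

Necessity holds in a stable form.

**Proposition 3.3 (Stability).** *Let $p,q$ satisfy (R1), and let $f$ be an $L$-flow with $\mathrm{KL}(f_*q\,\|\,p)\le\varepsilon<1$. Then for $0\le t\le\log(1/\varepsilon)$ and each $k$,*

$$|\log a_k^p(t)-\log a_k^q(t)|\le(2k-1)\log L+C.$$

*Here $C$ depends only on $d$, the two initial bodies $K_0$, and the constants for the nests and for (R1).*

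**Proposition 3.4 (Product bases).** *Let $p$ satisfy (R1), with $d\ge2$. There are $c,C>0$ such that for every $L$-flow $f$ and every product law $\mu$ on $\mathbb R^k\times\mathbb R^{d-k}$, $0<k<d$,*

$$\mathrm{TV}(f_*\mu,p)\ge cL^{-C}.$$

### 3.2 Tail parameter functions and a universal base

For $0<\nu_1\le\dots\le\nu_d$, put $\alpha_\nu(v)=\min\{\nu_i:v_i\ne0\}$.

**Definition 3.5 (Common-shock base).** Let $k_0=\nu_1/2$ and $k_i=k_0/\nu_i$. Take independent $G_i\sim\mathrm{Gamma}(k_i,1)$ for $0\le i\le d$, and independent fair signs. Let $b_\nu$ be the law of

$$X_i=\pm(G_i/G_0)^{k_i},\qquad i=1,\dots,d.$$

The ratios $G_i/G_0$ have the inverted Dirichlet law (Tiao and Guttman, 1965). A change of variables gives

$$b_\nu(x)=\frac{\Gamma(k_0+\dots+k_d)}{2^d\,\Gamma(k_0)\prod_{i=1}^d\Gamma(1+k_i)}\Big(1+\sum_{i=1}^d|x_i|^{1/k_i}\Big)^{-(k_0+\dots+k_d)}.$$

This base has as many parameters as that of ATAF. When the $\nu_i$ are equal, it is a rescaled multivariate Student-t law.

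**Theorem 3.6 (Projections determine the density).** *Let $p$ be a unimodal balanced power law. There are a unique $\nu$ and an orthogonal matrix $U$ with $\alpha_p(Uv)=\alpha_\nu(v)$ for all $v$. For any such $U$,*

$$p(Ux)\asymp b_\nu(x)\quad\text{uniformly on }\mathbb R^d.$$

*If $p$ is $s$-concave, it is regular with widths $a_j(t)\asymp e^{t/\nu_j}$.*

We call $\nu$ the *indices* of $p$.

**Theorem 3.7 (Completeness and universality).** *For $s$-concave balanced power laws $p,q$ on $\mathbb R^d$,*

$$p\sim q\quad\Longleftrightarrow\quad\alpha_p=\alpha_q\circ U\ \text{ for some orthogonal }U.$$

*Every $b_\nu$ belongs to this class, and every $p$ in the class equals $f_*b_\nu$ for exactly one $\nu$. The flow $f$ can be taken to be a finite composition of monotone one-coordinate coupling layers, followed by an orthogonal layer.*

**Corollary 3.8 (Variational inference).** *Let $\pi$ be a unimodal balanced power law with indices $\nu$.*

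1. *There are flows $f_n$ such that $q_n=(f_n)_*b_\nu$ satisfies $\mathrm{KL}(q_n\|\pi)\to0$ and $C^{-1}\le\pi/q_n\le C$ uniformly in $n$. If $\pi$ is $s$-concave, one flow closes the ELBO gap exactly.*
2. *Let $\hat\nu$ range over a compact set of index vectors, and let $f$ be an $L$-flow. If $f_*b_{\hat\nu}$ has ELBO gap at most $\varepsilon\in(0,1)$, then*

$$\Big|\frac1{\hat\nu_k}-\frac1{\nu_k}\Big|\le\frac{(2k-1)\log L+C}{\log(1/\varepsilon)},\qquad k=1,\dots,d.$$

**Remark 3.9.** Neither balance nor the shape constraint can be dropped from Theorem 3.7. Without a shape constraint, the tail parameter function is not even an invariant. In particular, Proposition 3.6 of Liang et al. (2022), on preservation of tail-isotropy, needs an additional hypothesis. Appendix B gives the examples.

## 4. Examples

### 4.1 Bayesian linear regression

Let groups of observations $y_g\sim\mathcal N(X_g\theta,\sigma_g^2I_{n_g})$ share coefficients $\theta\in\mathbb R^d$, with each $X_g$ of rank $d$. Give $\theta$ a flat prior and the variances independent $\text{Inv-Gamma}(a_0,b_0)$ priors. The posterior is

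$$\pi(\theta)\propto\prod_g\big(2b_0+|y_g-X_g\theta|^2\big)^{-a_0-n_g/2}.$$

It may be multimodal. With $\eta=\sum_g(2a_0+n_g)-d$, we have $\pi\asymp(1+|\theta|)^{-d-\eta}$ and $|\nabla\log\pi|\lesssim(1+|\theta|)^{-1}$. So $\pi$ is regular, with balls of radius $e^{t/\eta}$ as its nest. It is an exact flow of $b_{(\eta,\dots,\eta)}$, and for $d\ge2$ of no ATAF base.

### 4.2 Anisotropic scale mixtures

Let $Z$ be standard Gaussian and $R$ an independent standard exponential variable. Put $X=e^{RE}Z$, where the eigenvalues of the matrix $E$ have positive real parts. The images $K_t$ of the unit ball under $e^{tE}$ form a nest. Writing $\|\cdot\|_t$ for the norm with unit ball $K_t$, the density of $X$ is

$$p(x)\propto\int_0^\infty e^{-t}|K_t|^{-1}e^{-\|x\|_t^2/2}\,dt .$$

Let $\tau=\tau(x)$. We have $\|x\|_t\lesssim1$ for $t\ge\tau$, and $\|x\|_t\gtrsim e^{c(\tau-t)}$ for $t<\tau$. This gives (R1). Differentiating along $\xi\in K_\tau$ inserts a factor of size at most $\|x\|_t\|\xi\|_t\lesssim1+e^{C(\tau-t)}$, which gives (R2).

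The widths are the singular values of $e^{tE}$. If $E$ is diagonalizable over $\mathbb C$, then $p\sim b_\nu$, where the $1/\nu_i$ are the real parts of the eigenvalues. A $2\times2$ Jordan block with eigenvalue $\lambda$ has widths of order $(1+t)^{\pm1}e^{\lambda t}$, so it lies in a different class from every $b_\nu$.

### 4.3 Symmetric convex measures

Let $p=V^{-\beta}$ with $\beta>d$, a convex measure in the sense of Borell (1975). Assume only that $V$ is convex, even and doubling: $V(2x)\le CV(x)$.

For $u\ge0$ let $E_u=\{V\le(1+e^u)V(0)\}$. Convexity gives $E_u\subset E_{u+s}\subset e^sE_u$, and doubling gives $2E_u\subset E_{u+C}$. So $t(u)=\beta u-\log(|E_u|/|E_0|)$ has slopes in $[\beta-d,\beta]$, and $K_{t(u)}=E_u$ is a nest satisfying (R1). For $\xi\in K_{\tau(x)}$, convexity gives

$$\pm\langle\nabla V(x),\xi\rangle\le V(x\pm\xi)\lesssim V(x),\tag{1}$$

which is (R2). Theorem 3.2 therefore classifies all such measures, whether or not their tail exponents exist.

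## 5. Conclusion

For balanced $s$-concave power laws, $d$ tail parameters describe everything that a bi-Lipschitz flow cannot change. The base carrying them must have dependent coordinates, and a single shared gamma variable is enough.

Several questions remain. Our Lipschitz constants are not explicit, and the coupling layers are nonparametric. We make no claim about a fixed network size or the convergence of an optimizer. Targets with Gaussian directions, one-sided tails or strongly non-convex level sets lie outside the classification.

## References

- Ammari, B. and Figalli, A. A dimension-free interpolation of Caffarelli's contraction theorem. arXiv:2605.24443, 2026.
- Basrak, B., Davis, R. and Mikosch, T. A characterization of multivariate regular variation. *Ann. Appl. Probab.*, 2002.
- Boman, J. and Lindskog, F. Support theorems for the Radon transform and Cramér–Wold theorems. *J. Theoret. Probab.*, 2009.
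- Borell, C. Convex set functions in $d$-space. *Period. Math. Hungar.*, 1975.
- Burago, D. and Kleiner, B. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.*, 1998.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Carlier, G., Figalli, A. and Santambrogio, F. On optimal transport maps between $1/d$-concave densities. *Ann. Inst. H. Poincaré C*, 2026.
- Han, S., Hwang, J. and Chang, W. Stick-breaking mixture normalizing flows with component-wise tail adaptation for variational inference. arXiv:2510.07965, 2025.
- Hickling, T. and Prangle, D. Flexible tails for normalizing flows. arXiv:2406.16971, 2024.
- Iske, M. and Schönlieb, C.-B. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172, 2026.
- Jaini, P., Kobyzev, I., Yu, Y. and Brubaker, M. Tails of Lipschitz triangular flows. *ICML*, 2020.
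- Knothe, H. Contributions to the theory of convex bodies. *Michigan Math. J.*, 1957.
- Laszkiewicz, M., Lederer, J. and Fischer, A. Marginal tail-adaptive normalizing flows. *ICML*, 2022.
- Liang, F., Hodgkinson, L. and Mahoney, M. Fat-tailed variational inference with anisotropic tail adaptive flows. *ICML*, 2022.
- McMullen, C. Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.*, 1998.
- Meerschaert, M. and Scheffler, H.-P. *Limit Distributions for Sums of Independent Random Vectors*. Wiley, 2001.
- Moser, J. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 1965.
- Rosenblatt, M. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.
- Tiao, G. and Guttman, I. The inverted Dirichlet distribution with applications. *J. Amer. Statist. Assoc.*, 1965.

## A. Proofs

Derivative bounds hold almost everywhere. When a hypothesis contains $\lesssim$, the constant in the conclusion may depend on the constant in the hypothesis.

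We use John's theorem: a symmetric convex body lies between a centered ellipsoid and its dilate by $\sqrt d$. Thus $K_t$ is within constant factors of a rotated box with half-sides $a_j(t)$.

Write $\|\cdot\|_t$ for the norm with unit ball $K_t$. Iterating Definition 3.1 gives

$$ce^{cs}K_t\subset K_{t+s}\subset Ce^{Cs}K_t\qquad(s,t\ge0).\tag{2}$$

Hence $\|x\|_t\lesssim1$ if and only if $\tau(x)\le t+O(1)$. Under (R1), summing over the sets $\{n\le\tau<n+1\}$ and using (2) gives

$$p(\mathbb R^d\setminus K_t)\lesssim e^{-t},\qquad p\gtrsim e^{-t}/|K_t|\ \text{ on }K_t.\tag{3}$$

### A.1 Obstructions

*Proof of Proposition 3.3.* Since $\int(\sqrt p-\sqrt{f_*q})^2\le\mathrm{KL}(f_*q\|p)$, every Borel set $A$ satisfies

$$\big|\sqrt{p(f(A))}-\sqrt{q(A)}\big|\le\sqrt\varepsilon.\tag{4}$$

Let $t\le\log(1/\varepsilon)$. By (3) and (4), the complement of $f(K_t^q)$ has $p$-mass $O(e^{-t})$. By the second part of (3), $f(K_t^q)$ covers half the volume of $K^p_{t-t_*}$, for a large constant $t_*$. The case $t<t_*$ is trivial.

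Put $r=a_k^q(t)$. We can cover $K_t^q$ by $O(r^{-k}\prod_{i\le k}a_i^q(t))$ balls of radius $r$. The image of each lies in a ball of radius $Lr$, which meets $K^p_{t-t_*}$ in volume $O((Lr)^k\prod_{i>k}a_i^p(t))$. Therefore

$$\prod_{i\le k}a_i^p(t)\lesssim L^k\prod_{i\le k}a_i^q(t).$$

By the symmetry of (4), the same holds with $p,q$ exchanged. Comparing the bounds for $k$ and $k-1$ finishes the proof. ∎

*Proof of Proposition 3.4.* By (2) and (R1), there are $c,C>0$ with

$$(1+|y|)^{-C}\lesssim p(y)\lesssim(1+|y|)^{-c},\qquad p(y')\gtrsim p(y)\ \text{ if }|y'-y|\le(1+|y|)^c.$$

The last bound holds because, for small $c$, its hypothesis implies $\|y'\|_{\tau(y)}\lesssim1$.

Translate $\mu$ so that $f(0)=0$. The density of $\omega=(f^{-1})_*p$ is within a factor $L^d$ of $p\circ f$. For $R,M\ge1$ and $i,j\in\{0,1\}$, let $\omega_{ij}=\omega([0,1]^d+iRe_1+jMe_d)$. If $LM\le(R/L)^c$, then

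$$\omega_{00}\gtrsim L^{-d-C},\quad\omega_{01}\lesssim L^d(M/L)^{-c},\quad\omega_{10}\gtrsim L^{-d}(LR)^{-C},\quad\omega_{11}\gtrsim L^{-2d}\omega_{10}.$$

Choose $M$, and then $R$, to be sufficiently large fixed powers of $2L$. Then

$$\omega_{00}\omega_{11}-\omega_{01}\omega_{10}\ge\tfrac12\omega_{00}\omega_{11}\gtrsim L^{-C'}.$$

The corresponding determinant for $\mu$ is zero. The two determinants differ by at most $4\,\mathrm{TV}(\mu,\omega)=4\,\mathrm{TV}(f_*\mu,p)$. ∎

### A.2 Aligned densities

Fix widths $a_1\ge\dots\ge a_d$. Replace each $\log a_j$ by its linear interpolation between the points $t=nT$. This preserves the ordering, changes $a_j$ by a bounded factor, and ensures $c\le(\log a_j)'\le C$. Put $t_0=0$ and define

$$t_j(x)=\min\{t\ge0:|x_i|\le a_i(t)\text{ for all }i\le j\},\qquad \ell_j=a_j(t_{j-1}),$$

$$\sigma_j=(\ell_j^2+x_j^2)^{1/2},\qquad\rho_j=(\ell_j^2+|x_{\ge j}|^2)^{1/2},\qquad D_j=\rho_j\,\partial_j .$$

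Note that $\ell_j$ depends only on $x_{<j}$. Since $a_j(t_j)=\max(\ell_j,|x_j|)$,

$$\ell_{j+1}\le\sigma_j\asymp a_j(t_j),\qquad\rho_1\ge\dots\ge\rho_d,\qquad\rho_j\lesssim a_j(t_d).\tag{5}$$

Let $i<j$. The derivative $\partial_it_{j-1}$ vanishes unless $|x_i|=a_i(t_{j-1})$, so $|\partial_it_{j-1}|\lesssim1/a_i(t_{j-1})$. Also $\ell_j\le a_i(t_{j-1})$ and $\rho_i\lesssim a_i(t_{j-1})+|x_{\ge j}|$. Hence

$$|\partial_i\ell_j|\lesssim\frac{\ell_j}{a_i(t_{j-1})}\le\frac{\ell_j+|x_{\ge j}|}{a_i(t_{j-1})+|x_{\ge j}|}\lesssim\frac{\rho_j}{\rho_i}.$$

Together with (5), this gives, for all $i,j$,

$$|D_i(\ell_j,x_{\ge j})|\lesssim\rho_j,\qquad|D_i\rho_j|\lesssim\rho_j,\qquad|\nabla\rho_j|\lesssim1.\tag{6}$$

Let $m=e^{-t_d}/\prod_ia_i(t_d)$. Define $\mathcal A(M)$ to be the set of locally Lipschitz probability densities $p$ with

$$M^{-1}m\le p\le Mm,\qquad|D_ip|\le Mp\quad(1\le i\le d).$$

This set is convex. We will carry each regular density into it, and then connect any two of its members.

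### A.3 Straightening the level sets

The first lemma splits off the longest axis.

**Lemma A.1.** *Let $(K_t)$ be a nest in $\mathbb R^n$, $n\ge2$, with radius $a(t)=\max_{K_t}|x|$. There are a continuous, piecewise smooth path of orthogonal matrices $O(r)$, $r>0$, and a nest $(K'_t)$ in $\mathbb R^{n-1}$ with the following properties.*

1. *$K'_t$ has radius at most $a(t)$, and $K_t$ is within constant factors of a rotation of $[-a(t),a(t)]\times K'_t$.*
2. *$\|O'(r)\|\lesssim1/r$.*
3. *If $\xi=(\xi_1,\xi')$ and $|\xi|\lesssim r\lesssim a(t)$, then*

$$1+\|O(r)\xi\|_t\asymp1+\|\xi'\|_{K'_t},\qquad\|rO'(r)\xi\|_t\lesssim1.$$

*Proof.* Let $r_k=a(kT)$, so that $2\le r_{k+1}/r_k\le C$. Choose unit vectors $u_k$ with $r_ku_k\in K_{kT}$, with signs such that $\langle u_k,u_{k+1}\rangle\ge0$. Set $u(r)=u_0$ for $r\le r_0$. On $[r_k,r_{k+1}]$, let $u(r)$ be the linear interpolation of $u_k$ and $u_{k+1}$, normalized to unit length.

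The interpolant has length at least $1/\sqrt2$. So $u(r)$ and $ru'(r)$ are combinations of $u_k,u_{k+1}$ with bounded coefficients. If $r_k\lesssim a(t)$, then $K_{kT}\cup K_{(k+1)T}\subset CK_t$ by (2). Thus $|u'(r)|\lesssim1/r$, and

$$\|u(r)\|_t+\|ru'(r)\|_t\lesssim1/r\qquad\text{for }r\lesssim a(t).$$

Solve $O'=(u'u^\top-uu'^\top)O$, starting from an orthogonal $O(r_0)$ with $O(r_0)e_1=u_0$. The coefficient matrix is skew-symmetric and sends $u$ to $u'$. So $O$ is orthogonal, $O(r)e_1=u(r)$, and property 2 holds. For $r,\tilde r\lesssim a(t)$, the equation and its integral give

$$\|O'(r)\xi\|_t\lesssim\frac{|\xi|}{r^2},\qquad\|(O(r)-O(\tilde r))\xi\|_t\lesssim\frac{|\xi|}{\min(r,\tilde r)}.\tag{7}$$

We check that $\hat K_t=O(a(t))^{-1}K_t$ is a nest. Let $s\le t$ and $\xi\in\hat K_s$, so that $|\xi|\le a(s)$. By (7),

$$\|\xi\|_{\hat K_t}\le\|O(a(s))\xi\|_t+C\lesssim1.$$

Apply this bound at the midpoint $h=(s+t)/2$, and then use (7) and (2):

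$$\|\xi\|_{\hat K_t}\le\|O(a(h))\xi\|_t+Ca(s)/a(h)\lesssim e^{-c(t-s)}.$$

So $2\hat K_t\subset\hat K_{t+T'}$ for a large $T'$. Finally, if $\xi\in\hat K_{t+T'}$, then $|\xi|\lesssim a(t)$, and (7) gives $\|\xi\|_{\hat K_t}\le\|O(a(t+T'))\xi\|_t+C\lesssim1$.

Hence $K'_t=\hat K_t\cap e_1^\perp$ is also a nest. The body $\hat K_t$ has radius $a(t)$ and contains $ca(t)e_1$. By the triangle inequality,

$$\|\xi\|_{\hat K_t}\asymp|\xi_1|/a(t)+\|\xi'\|_{K'_t}.$$

This is property 1. Property 3 follows from it and from (7) with $\tilde r=a(t)$. ∎

**Lemma A.2.** *Let $p$ be regular, with widths comparable to $a_1,\dots,a_d$. There is a volume-preserving flow $S$ such that $p\circ S\in\mathcal A(M)$ for some $M$.*

*Proof.* Iterate Lemma A.1. We obtain nests $K^j$ in the coordinates $x_{\ge j}$, with $K^1=K$, and paths $O_1,\dots,O_{d-1}$. By property 1, the radii of the $K^j_t$ are non-increasing in $j$, and $K_t$ is comparable to a rotated box with these half-sides. So $K^j_t$ has radius $\asymp a_j(t)$. Define

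$$S_j(x)=\big(x_{<j},\,O_j(\rho_j(x))\,x_{\ge j}\big),\qquad S=S_1\circ\dots\circ S_{d-1}.$$

These maps are variants of the classical logarithmic spiral map. For fixed $x_{<j}$, $S_j$ acts isometrically on each centered sphere, so it preserves volume. It also preserves $\rho_i$ for $i\le j$, so its inverse has the same form with $O_j^{-1}$. Both maps are Lipschitz by property 2 and (6), since $|x_{\ge j}|\le\rho_j$.

We have $S(x)=y^1$, where

$$y^d=x_d,\qquad y^j=O_j(\rho_j(x))\,(x_j,y^{j+1}),\qquad|y^j|=|x_{\ge j}|\le\rho_j.$$

*Levels.* Let $t=t_d(x)$. Then $\rho_j\lesssim a_j(t)$ by (5). Downward induction with property 3 gives $\|y^j\|_{K^j_t}\lesssim1$. So $\tau(Sx)\le t_d(x)+O(1)$.

Conversely, suppose $Sx\in K_t$. We show by upward induction that $\|y^j\|_{K^j_t}\lesssim1$ and $t_{j-1}\le t+O(1)$. This is clear for $j=1$. If it holds for $j$, then $|x_{\ge j}|$ and $\ell_j$ are $O(a_j(t))$. So $t_j\le t+O(1)$ and $\rho_j\lesssim a_j(t)$, and for $j<d$ property 3 bounds $y^{j+1}$. We conclude that $\tau(Sx)=t_d(x)+O(1)$, and hence $p\circ S\asymp m$.

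*Derivatives.* Again let $t=t_d(x)$. We claim that $|D_iy^j|\lesssim\rho_j$ and $\|D_iy^j\|_{K^j_t}\lesssim1$. For $j=d$ this follows from (5) and (6). For $j<d$,

$$D_iy^j=O_j(\rho_j)(D_ix_j,D_iy^{j+1})+(D_i\rho_j)\,O_j'(\rho_j)(x_j,y^{j+1}).$$

By induction and (6), both vectors in parentheses have length $O(\rho_j)$, and $|D_i\rho_j|\lesssim\rho_j$. Properties 2 and 3 now give the claim. The case $j=1$ and (R2) yield $|D_i\log(p\circ S)|\lesssim1$. ∎

### A.4 Matching densities exactly

The next lemma is a Knothe–Rosenblatt step, cut off at the Euclidean scale of the coordinate being moved.

**Lemma A.3.** *For each $M$ there are $\varepsilon_0>0$ and $M'\ge M$ with the following property. Let $p,q\in\mathcal A(M)$ have the same marginal on $x_{<j}$, and suppose $|p-q|\le\varepsilon m$ with $\varepsilon\le\varepsilon_0$. Then there is a flow $\Psi$, changing only $x_j$ and increasing in $x_j$, such that $\tilde p=(p\circ\Psi)\det D\Psi$ satisfies*

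$$\tilde p\in\mathcal A(M'),\qquad|\tilde p-q|\le M'\varepsilon m,$$

*and has the same marginal as $q$ on $x_{\le j}$.*

*Proof.* Constants in this proof depend only on $M$ and the widths. Write $x=(y,s,z)=(x_{<j},x_j,x_{>j})$, $\sigma=\sigma_j(y,s)$ and $\bar m(y,s)=\int m\,dz$. If $j=d$, omit $z$ and its integrals. For $i\le j$ put $\bar\rho_i=\rho_i(y,s,0)$, so that $\rho_i^2=\bar\rho_i^2+|z|^2$ and $\bar\rho_i\ge\bar\rho_j=\sigma$.

*Step 1: preliminary bounds.* For $t\ge t_j$, the slice $\{z:t_d\le t\}$ is a box with half-sides $a_i(t)$, $i>j$. At $t=t_j$ these are at most $\sigma$. Summing over $t=t_j,t_j+1,\dots$ gives

$$\bar m\asymp\frac{e^{-t_j}}{\prod_{i\le j}a_i(t_j)}\asymp\int_{|z|\le\sigma}m\,dz .\tag{8}$$

The set $\{s':t_j(y,s')\le t\}$ has length at most $2a_j(t)$. The same summation therefore gives

$$\int_{|s'|\ge|s|}\bar m(y,s')\,ds'\lesssim\sigma\,\bar m(y,s).\tag{9}$$

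Moving $s$ by $h$, with $|h|\le\sigma/2$, keeps $\rho_j\ge\sigma/2$. By (6) and the definition of $\mathcal A(M)$, it multiplies $p$ and each $\rho_i$ by a factor $e^{O(|h|/\sigma)}$.

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi=\chi_0(|z|/\sigma)$, with $\chi=1$ if $j=d$. This is a smooth function of $(\ell_j,s,z)\ne0$, homogeneous of degree zero. So (6) gives

$$|D_i\chi|\lesssim1,\qquad|\partial_s\chi|+|\nabla_z\chi|+|D_i\partial_s\chi|\lesssim1/\sigma.\tag{10}$$

On the support of $\chi$ we have $\rho_i\asymp\bar\rho_i$ for $i\le j$.

*Step 2: the map.* Since the marginals on $y$ agree, we may define

$$G(y,s)=\int_{-\infty}^s\!\int(q-p)\,dz\,ds'=-\int_s^\infty\!\int(q-p)\,dz\,ds'.$$

Use whichever half-line points away from $0$. On it, $\rho_i(y,s',z)\ge\bar\rho_i(y,s)$ for $i<j$. So (9) yields

$$|G|\lesssim\varepsilon\sigma\bar m,\qquad|\partial_iG|\lesssim\sigma\bar m/\bar\rho_i\quad(i<j).$$

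For $|w|\le\sigma/2$, define

$$F(y,s,w)=\int\!\int_s^{s+w\chi(y,s,z)}p(y,s',z)\,ds'\,dz .$$

Then $F(y,s,0)=0$. By Step 1,

$$\partial_wF=\int\chi\,p(y,s+w\chi,z)\,dz\asymp\bar m,\qquad|\partial_iF|\lesssim\sigma\bar m/\bar\rho_i\quad(i<j).$$

For small $\varepsilon_0$, the scalar equation $F(y,s,w)=G(y,s)$ therefore has a unique solution $w(y,s)$. Since $F,G$ are locally Lipschitz, so is $w$, and difference quotients give

$$|w|\lesssim\varepsilon\sigma,\qquad|\partial_iw|\lesssim\sigma/\bar\rho_i\quad(i<j).\tag{11}$$

Set $\Psi(x)=(y,s+w\chi,z)$. By Step 1, $|p\circ\Psi-p|\lesssim\varepsilon m$.

*Step 3: the marginal.* Both $F$ and $G$ are $C^1$ in $(s,w)$. Differentiating $F=G$ in $s$ gives

$$\int(p\circ\Psi)\,J\,dz=\int q\,dz,\qquad J=1+w\,\partial_s\chi+\chi\,\partial_sw .$$

Since $J=\det D\Psi$, this is the required equality of marginals. Solving it for $\partial_sw$ gives

$$\partial_sw=\frac{\int\big[q-(p\circ\Psi)(1+w\,\partial_s\chi)\big]\,dz}{\int\chi\,(p\circ\Psi)\,dz}.\tag{12}$$

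The numerator is $O(\varepsilon\bar m)$ and the denominator is $\asymp\bar m$. Hence $|\partial_sw|\lesssim\varepsilon$, $J=1+O(\varepsilon)$ and $|\tilde p-q|\lesssim\varepsilon m$. Decrease $\varepsilon_0$ so that $\frac12\le J\le2$.

*Step 4: $\Psi$ is a flow.* By (11) and Step 3, $|D_iw|\lesssim\sigma$ on the support of $\chi$, for every $i$. With (10), this gives

$$|D_i(w\chi)|\lesssim\sigma,\qquad|D_i(w\,\partial_s\chi)|\lesssim1.\tag{13}$$

For $i\le j$ it follows that $|\partial_i(w\chi)|\lesssim\sigma/\rho_i\le1$. For $i>j$ we have $|\partial_i(w\chi)|=|w\,\partial_i\chi|\lesssim1$. So $\Psi$ is Lipschitz. It changes one coordinate, with slope $J\ge\frac12$, so it is a bijection with Lipschitz inverse.

*Step 5: no regularity is lost.* By the chain rule, Step 1 and (13),

$$|D_i(p\circ\Psi)|\le\rho_i\,|(\partial_ip)\circ\Psi|+|(\partial_sp)\circ\Psi|\,|D_i(w\chi)|\lesssim m .$$

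So for $i\le j$, the numerator and denominator in (12) have $\partial_i$-derivatives of size $O(\int m/\rho_i\,dz)=O(\bar m/\bar\rho_i)$. Thus $\partial_sw$ is locally Lipschitz, with $|\partial_i\partial_sw|\lesssim1/\bar\rho_i$. It does not depend on $z$. Together with (10) and (13), this gives $|D_iJ|\lesssim1$ for all $i$. Hence $|D_i\tilde p|\lesssim m\asymp\tilde p$. ∎

**Lemma A.4.** *Any two densities in $\mathcal A(M)$ are related by a finite composition of monotone one-coordinate flows.*

*Proof.* First suppose $|p-q|\le\varepsilon m$. Apply Lemma A.3 for $j=1,\dots,d$ in turn, replacing $p$ by $\tilde p$ each time. For $j=1$, the marginal hypothesis says only that the total masses agree. If $\varepsilon$ is below a threshold $\varepsilon_1(M)>0$, all $d$ steps are permitted, and the last produces $q$. Since $\Psi_*\tilde p=p$ at each step, the composition carries $q$ to $p$.

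In general, set $p_k=p+\frac kN(q-p)$ for $0\le k\le N$. These densities all lie in $\mathcal A(M)$, and $|p_{k+1}-p_k|\le Mm/N$. Take $N\ge M/\varepsilon_1(M)$ and compose the resulting flows. ∎

*Proof of Theorem 3.2.* Necessity follows from Proposition 3.3 by letting $\varepsilon\to0$. If the widths are comparable, Lemma A.2 carries $p$ and $q$ into a common set $\mathcal A(M)$, and Lemma A.4 connects their images. ∎

### A.5 From projections to densities

*Proof of Theorem 3.6.*

*Step 1: coordinates.* Extend $\alpha_p$ to be homogeneous of degree zero, with $\alpha_p(0)=\infty$. By balance and the union bound, each set $\{\alpha_p\ge a\}$ is a linear subspace. These subspaces are nested. In an orthonormal basis adapted to them, $\alpha_p=\alpha_\nu$, and their dimensions determine $\nu$. We work in such a basis.

*Step 2: one direction at a time.* Let $E_\lambda=\{p\ge\lambda\}$ and

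$$W(\lambda)=\int\min(p,\lambda)=\int_0^\lambda|E_u|\,du .$$

For $t\ge1$, choose $\lambda(t)$ with $W(\lambda(t))=e^{-t}$. For $0<u\le\lambda(t)$, the convex set $E_u$ has finite positive volume, so it is bounded. Let $h_t$ be the support function of $E_{\lambda(t)}$. We claim that for each fixed unit vector $v$,

$$h_t(v)=\Theta(e^{t/\alpha_\nu(v)})\qquad(t\to\infty).\tag{14}$$

The lower bound follows from $\mathbb P(\langle v,X\rangle>h_t(v))\le\mathbb P(p(X)<\lambda(t))\le e^{-t}$.

For the upper bound, let $u\le\lambda(t)$, and let $x_0$ maximize $|\langle v,\cdot\rangle|$ on $\overline{E_u}$. On the subset $\frac34x_0+\frac14\overline{E_u}$ of $\overline{E_u}$ we have $|\langle v,\cdot\rangle|\ge h_t(v)/2$. Integrating over $u$ gives

$$\mathbb P(|\langle v,X\rangle|\ge h_t(v)/2)\ge4^{-d}e^{-t}.$$

By balance, this proves (14).

*Step 3: uniformity in direction.* Let $\Delta_t=\mathrm{diag}(e^{t/\nu_i})$. Let $g_t(\xi)=h_t(\Delta_{-t}\xi)$, the support function of $\Delta_{-t}E_{\lambda(t)}$. By (14) for $v=\pm e_i$, these sets are uniformly bounded. So the $g_t$ are uniformly Lipschitz, and $g=\liminf_{t\to\infty}g_t$ is continuous and positively homogeneous. Because the level sets increase, for $0\le s\le t-1$,

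$$g_{t-s}(\Delta_{-s}\xi)=h_{t-s}(\Delta_{-t}\xi)\le g_t(\xi).$$

Hence $g(\Delta_{-s}\xi)\le g(\xi)$ for all $s\ge0$.

Suppose $g(\xi)\le0$ for some $\xi\ne0$. As $s\to\infty$, the vector $\Delta_{-s}\xi/|\Delta_{-s}\xi|$ converges to a unit vector $\xi^*$ supported on coordinates with one common index $\nu^*$. By continuity, $g(\xi^*)\le0$. But $g_t(\xi^*)=e^{-t/\nu^*}h_t(\xi^*)$ and $\alpha_\nu(\xi^*)=\nu^*$, contradicting (14).

So $g$ has a positive minimum on the sphere. By equicontinuity, $g_t\ge c$ on the sphere for large $t$. Writing $K_t=\Delta_t[-1,1]^d$, we conclude that for large $t$,

$$cK_t\subset E_{\lambda(t)}\subset CK_t .$$

*Step 4: the density.* Put $\kappa=\sum_i1/\nu_i$. For almost every small $\lambda$, Step 3 gives $W'(\lambda)=|E_\lambda|\asymp W(\lambda)^{-\kappa}$. Integrating from $0$ gives $W(\lambda)^{1+\kappa}\asymp\lambda$, so $\lambda(t)\asymp e^{-(1+\kappa)t}$.

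The nest $(K_t)$ has $e^{\tau(x)}=\max(1,|x_1|^{\nu_1},\dots,|x_d|^{\nu_d})$ and $|K_t|=2^de^{\kappa t}$. Since $p$ is bounded, Step 3 now yields

$$p(x)\asymp e^{-(1+\kappa)\tau(x)}\asymp b_\nu(x).$$

This is (R1), with widths $\asymp e^{t/\nu_j}$. If $p=V^{-\beta}$ with $V$ convex, it also shows $V(x\pm\xi)\lesssim V(x)$ for $\xi\in K_{\tau(x)}$. Then (1) gives (R2). ∎

*Proof of Theorem 3.7.* By Theorems 3.6 and 3.2, $p\sim q$ if and only if their indices agree. This holds if and only if $\alpha_p$ and $\alpha_q$ agree up to an orthogonal map.

The density $b_\nu$ is $s$-concave because each $1/k_i\ge2$. It satisfies (R1) for the boxes $K_t$ above. For a fixed unit vector $v$, their support function $h$ is of order $e^{t/\alpha_\nu(v)}$. The set $\{\langle v,\cdot\rangle\ge h/2\}$ holds a fraction at least $4^{-d}$ of the volume of $K_t$. So (3) shows that $b_\nu$ is a balanced power law with indices $\nu$. This proves universality and uniqueness.

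Finally, $\rho_i\lesssim a_i(t_d)$ by (5), so $b_\nu$ and $p\circ U$ already lie in some $\mathcal A(M)$. Lemma A.4 gives the stated form of the flow. ∎

*Proof of Corollary 3.8.* After an orthogonal change of coordinates, $C^{-1}\le\pi/b_\nu\le C$. By truncation and mollification, choose smooth $\phi_n\to\pi/b_\nu$ almost everywhere, with values in $[C^{-1},C]$ and each equal to $1$ outside a compact set.

The densities $q_n\propto\phi_nb_\nu$ are regular with the nest of $b_\nu$. So $q_n\sim b_\nu$ by Theorem 3.2. The ratios $\pi/q_n$ are uniformly bounded above and below, and dominated convergence gives $\mathrm{KL}(q_n\|\pi)\to0$. The exact statement is Theorem 3.7.

For part 2, apply Proposition 3.3 at $t=\log(1/\varepsilon)$. Its constant is uniform for $\hat\nu$ in a compact set. ∎

## B. Examples showing the role of the hypotheses

**Without a shape constraint.** Let $X_1,X_2$ be independent Student-t variables with $\eta$ degrees of freedom. Their joint law has the same tail parameter function as $b_{(\eta,\eta)}$. By Proposition 3.4, no flow relates the two.

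For the opposite implication, consider the flow

$$Y_1=X_1+X_2,\qquad Y_2=X_1-X_2-2|X_1+X_2|.$$

Then $Y_1$ has tail exponent $\eta$. We have $Y_2\le2\min(|X_1|,|X_2|)$, and $Y_2\gtrsim|X|$ on an open cone around $(1,-1)$. So $\mathbb P(Y_2\ge r)=\Theta(r^{-2\eta})$, and this flow destroys tail-isotropy.

**Without balance.** For $0<\gamma<1<k$, define on $\mathbb R^2$

$$V(x)=\min\{R\ge1:\ |x|\le R,\ \ x_2\ge|x_1|^kR^{1-k}-R^\gamma\},\qquad p\propto V^{-3}.$$

The constraints are jointly convex in $(x,R)$, so $V$ is convex. The set $R^{-1}\{V\le R\}$ lies in the unit disc and contains $\{|x|\le1,\ x_2\ge|x_1|^k\}$. Hence the projection onto every unit $v\ne-e_2$ has upper tail $\Theta(r^{-1})$.

Put $\delta=\gamma+1-(1-\gamma)/k$. For large $r$, the set $\{V\le R,\ x_2\le-r\}$ is empty if $R^\gamma<r$. Its area is always $O(R^\delta)$, and is of exactly that order if $R^\gamma\ge2r$. Summing over dyadic $R$ gives $\alpha_p(-e_2)=(3-\delta)/\gamma$.

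The choices $(\gamma,k)=(\frac12,5)$ and $(\frac59,\frac43)$ both give $\alpha_p(-e_2)=16/5$, so their tail parameter functions coincide. However, $\min_{|x|\le r}p\asymp r^{-3/\gamma}$ for $r\ge1$, and by the change of variables formula flows preserve this rate. The two densities are therefore inequivalent.

**Without the cutoff.** Let $p=b_{(\eta,\eta)}$. Let $q>0$ be a smooth, compactly supported perturbation of $p$ with a different first marginal. The Knothe–Rosenblatt map $(T_1(x_1),T_2(x_1,x_2))$ from $p$ to $q$ satisfies

$$\int_{x_2}^\infty p(x_1,z)\,dz=T_1'(x_1)\int_{T_2}^\infty q(T_1(x_1),z)\,dz .$$

So $T_2/x_2\to T_1'(x_1)^{1/(\eta+1)}$ as $x_2\to\infty$. The map $T_1$ is the identity outside a compact set but not everywhere, so this limit is not constant in $x_1$. Hence the Knothe–Rosenblatt map is not Lipschitz, although $p\sim q$ by Theorem 3.2.
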